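# HIDDEN FEEDBACK SETS THE PRICE OF SIGNIFICANCE IN GAUSSIAN DISCOVERY LOOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discovery loop scores $M$ candidates on $T$ observations and picks each one after seeing the earlier scores. Recent work showed that such a loop can exceed the usual covariance-based critical value by a factor of up to $\sqrt2$. That leaves open what a better correction could achieve. We study this in a Gaussian model. Candidates are arbitrary linear combinations of variance at most one, scores are fed back exactly, the covariance must be estimated, and $M,T\to\infty$ with $\log M=o(T)$.

We ask how small a critical value can be, with probability tending to one on a given non-adaptive design, if it must be valid for every loop. First, for independent candidates we find the answer with its leading constant. It is the larger of $\sqrt{2\log M}$ and $\sqrt2\,M^{3/4}(\log M)^{1/4}/\sqrt T$ when $M<T$, and it is $\sqrt{M-T}$ when $\liminf M/T>1$. Second, for every nonsingular correlation matrix we give the answer up to $o(\sqrt M)$. Third, we treat arbitrary tests computed from the candidates' data series. Among independent candidates, the smallest single effect that a valid test can detect has order $\sqrt{\log M}$ when $\limsup M/T<1$, and order $M^{1/2}T^{-1/4}$ when $\liminf M/T>1$. The lower bounds come from loops that hide their use of feedback.

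## 1 INTRODUCTION

Automated searches for trading signals choose new formulas in the light of earlier backtests. Anonymous (2026) measure how this inflates the size of standard multiple testing corrections, and repair it by rerunning the search on null data. Their main theoretical result, Proposition 1, asserts that every critical value computed from the number of candidates and their estimated covariance can be defeated by some searcher. Their Corollary 1 quantifies the failure: the searcher exceeds a critical value of about $\sqrt{2\log M}$ by a factor of at most $\sqrt2$.

Their proof treats one critical value, the quantile that would be correct for fixed candidates. The assertion cannot hold for all of them, because with Gaussian scores a constant threshold of about $\sqrt M$ is valid for every searcher (Remark 1). Their searcher also leaves a large cluster of correlated candidates, which a different correction could notice and penalise. An impossibility theorem for all corrections therefore needs a searcher that cannot be noticed, and it must say which thresholds fail. We prove such a theorem and show that its thresholds are sharp.

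**Contributions.** All results concern the Gaussian model of Section 3, with exact feedback and $\log M=o(T)$.

1. **The exact price on independent candidates** (Theorems 1 and 3). We find the smallest valid critical value, with its constant, for $M<T$ and for $\liminf M/T>1$. Below that value, a single searcher drives the size of every correction to one. The Bonferroni threshold can be kept, to first order, only until $M^3$ reaches $T^2\log M$.
2. **A formula for every nonsingular design** (Theorems 1 and 3). The price is an explicit function of the Cholesky factor, up to $o(\sqrt M)$. On the cluster design of Anonymous (2026) it has order $\sqrt M$ once $\liminf M/T>1$. Each optimal correction is tuned to a design named in advance and is valid for all searchers.
3. **An impossibility theorem for all tests of the output** (Theorems 2 and 3). If $\liminf M/T>1$, a searcher on pure noise can imitate a non-adaptive study containing a real effect of any size $o(M^{1/2}T^{-1/4})$. A simple $F$ test shows that this order is optimal.

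## 2 RELATED WORK

**Corrections for a fixed family.** The Reality Check and SPA (White, 2000; Hansen, 2005) estimate the dependence among given candidates. Scheffé (1953) protects all linear combinations at once, and Berk et al. (2013) apply simultaneous inference after model selection. We use Scheffé's threshold as a fallback. The test in Theorem 3(d) is the step-down procedure of Roy (1958), and we only check that it survives feedback. Exact tests with data-dependent weights go back at least to Läuter (1996).

**Adaptive data analysis.** Combining earlier queries according to their scores is the standard way to overfit (Dwork et al., 2015; Blum & Hardt, 2015), and our first searcher is a weakened copy of that attack. Russo & Zou (2016) and Wang et al. (2016) study Gaussian queries of bounded variance, and the latter prove a minimax lower bound for noisy answers. In our setting the answers are exact, and the question is what can be certified afterwards. Chandak et al. (2026, Appendix C) give a related example of hidden adaptivity in linear bandits: fixed-design bounds fail although the design matrix has the same law as under a non-adaptive design. There each query receives fresh noise, whereas here all queries reuse one dataset.

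**Undetectable covariance structure.** Weak spikes, including negative ones, can leave a Wishart law contiguous to the null (Onatski et al., 2013; Perry et al., 2018). Ingster et al. (2010) give detection boundaries for regression. We borrow these phenomena and the truncated second-moment method. The new step is to turn an undetectable near-singularity into control over later scores. The concave majorant in (2) is familiar from random energy models (Bovier & Kurkova, 2004).

**LLM-driven discovery.** Anonymous (2026) is the closest work. Gunsilius et al. (2026) also restore validity by replaying an agent. Gençay (2026) shows that a search can lower one particular threshold, the deflated Sharpe bar, by adding mediocre near-duplicates.

## 3 WHY CORRECTIONS COMPUTED FROM THE OUTPUT FAIL

Under the global null $H_0$, the observations $z_1,\dots,z_T$ are independent $N(0,I_d)$ vectors, with $d\ge M$. A *candidate* is a vector $f$ with $\|f\|\le1$. Its data series is $(\langle f,z_t\rangle)_{t\le T}$ and its score is

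$$S(f)=\langle f,g\rangle,\qquad g=T^{-1/2}\sum_t z_t .$$

A *searcher* chooses $f_i$ using private randomness and the scores $S_j=S(f_j)$, $j<i$. It reports all $M$ candidates.

Put $n=T-1$. Apply a fixed rotation of the time axis whose first row is $T^{-1/2}(1,\dots,1)$. The data become a standard Gaussian matrix $G$ with first row $g^\top$ and remaining rows $Z$. The *panel* $(Gf_1,\dots,Gf_M)$ has first row $S^\top$. Its other rows form an $n\times M$ matrix $X$, which encodes the demeaned series. The estimated covariance is $\hat\Sigma=X^\top X/n$. Let $\Sigma$ be the Gram matrix of the realised candidates. Since $Z$ is independent of the search, the rows of $X$ are independent $N(0,\Sigma)$ given the search.

**Definition 1 (Corrections and tests).** *A* correction *is a measurable function $c(X)$, and it rejects when $\max_i|S_i|>c(X)$. A* test *is any rejection rule based on $(S,X)$. Either may be randomised. It is* valid *if its size under $H_0$ is at most a fixed level $\alpha\in(0,1)$ for every searcher.*

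Corrections include every functional of $(M,\hat\Sigma)$ and the recentred bootstrap. Tests also include SPA and Benjamini–Hochberg.

**Assumption 1.** *$M,T\to\infty$ with $\log M=o(T)$. Designs, searchers, corrections and tests may depend on $(M,T)$.*

We write "whp" for "with probability tending to one". A *design* is a nonsingular correlation matrix $\Sigma_0$, and $\Pr_{\Sigma_0}$ is the null law for fixed candidates with that Gram matrix.

**Definition 2 (Attainable and untenable thresholds).** *A sequence of thresholds $t$ is* attainable *on $\Sigma_0$ if some valid correction has $\Pr_{\Sigma_0}(c\le t)\to1$. It is* untenable *on $\Sigma_0$ if there is a searcher against which every correction with $\Pr_{\Sigma_0}(c\le t)\to1$ has size tending to one.*

Two quantities separate these cases. The first is

$$\tau=\max\{\sqrt{2\log M},\ \beta\},\qquad \beta=\frac{\sqrt2\,M^{3/4}(\log M)^{1/4}}{\sqrt n}. \tag{1}$$

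For the second, let $B_m=\{x\in\mathbb R^M:\sum_{j\le k}x_j^2\le(k-m)_+\text{ for all }k\}$. Write $\Sigma_0=L_0L_0^\top$ with $L_0$ the lower triangular Cholesky factor, and set

$$W(\Sigma_0)=\max_{a\text{ a row of }L_0}\psi(a),\qquad \psi(a)=\max_{x\in B_n}\langle a,x\rangle=\sum_{j>n}\sqrt{s_j}. \tag{2}$$

Here $s_{n+1}\ge\dots\ge s_M$ are the slopes of the least concave majorant of $k\mapsto\sum_{n<j\le k}a_j^2$ on $\{n,\dots,M\}$. Lemma 2 proves the last equality. From the definition,

$$\max_i\,(L_0)_{ii}\sqrt{(i-n)_+}\ \le\ W(\Sigma_0)\ \le\ \sqrt{(M-n)_+}=W(I). \tag{3}$$

### 3.1 IMPOSSIBILITY

**Theorem 1 (No correction can go lower).** *Under Assumption 1, for every $\epsilon\in(0,1)$:*

*(a) If $M<T$, then $(1-\epsilon)\tau$ is untenable on $I$.*

*(b) For every design, $W(\Sigma_0)-\epsilon\sqrt M$ is untenable on $\Sigma_0$. In particular, if $\liminf M/T>1$, then $(1-\epsilon)\sqrt{M-T}$ is untenable on $I$.*

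**Corollary 1 (Where the Bonferroni threshold is lost).** *If $\liminf M^3/(T^2\log M)>1$, every threshold $(1+o(1))\sqrt{2\log M}$ is untenable on $I$.*

In the cluster design of Anonymous (2026), the variants have a fixed correlation $\rho$ with an earlier representative, so $(L_0)_{MM}=\sqrt{1-\rho^2}$. By (3), $W\ge\sqrt{(1-\rho^2)(M-n)_+}$. When $\liminf M/T>1$, the inflation needed on that design therefore has order $\sqrt{M/\log M}$, compared with their factor of at most $\sqrt2$.

A test that reads the scores might hope to do better. Let $\mathrm{Alt}_i(\mu)$ be the law of the panel when the candidates are the basis vectors $e_1,\dots,e_M$ and each $z_t$ has mean $\mu e_i/\sqrt T$. Then $S\sim N(\mu e_i,I)$. A test *detects* $\mu$ if its power under $\mathrm{Alt}_i(\mu)$ tends to one uniformly in $i$.

**Theorem 2 (A discovery can be imitated).** *Under Assumption 1, let $\liminf M/T>1$ and $\mu=o(M^{1/2}T^{-1/4})$. There is a searcher against which every test that detects $\mu$ has size tending to one. If $M/T\to\infty$, the law of its whole panel under $H_0$ is within $o(1)$ of $\mathrm{Alt}_M(\mu)$ in total variation.*

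*Remark 1 (Some threshold always works).* By Lemma 1, $\max_i|S_i|$ is at most the norm of a standard Gaussian vector in $\mathbb R^M$. So the constant $(\chi^2_{M,1-\alpha})^{1/2}$ is valid, and any impossibility theorem must bound the threshold.

### 3.2 VALIDITY AT THE SAME THRESHOLDS

**Theorem 3 (The bounds are attained).** *Under Assumption 1, for every $\epsilon\in(0,1)$:*

*(a) If $M<T$, then $(1+\epsilon)\tau$ is attainable on $I$, by a function of $\hat\Sigma$.*

*(b) For every design, $W(\Sigma_0)+\epsilon\sqrt M$ is attainable on $\Sigma_0$, by a function of $\hat\Sigma$.*

*(c) The test that rejects when $\|S\|^4>M\,F_{M,n,1-\alpha}\;S^\top\hat\Sigma S$ is valid. If $M\ge T$, it detects $\mu$ whenever $\mu/(M^{1/2}T^{-1/4})\to\infty$.*

*(d) If $\limsup M/T<1$, some valid test detects $\mu=(1+\epsilon)\sqrt{2\log M/(1-M/T)}$.*

Here $F_{M,n,1-\alpha}$ is the $(1-\alpha)$ quantile of the $F$ distribution. Even without feedback, no level-$\alpha$ test detects $(1-\epsilon)\sqrt{2\log M}$ (Ingster & Suslina, 2003). For independent candidates the results combine as follows.

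| budget | smallest attainable critical value, to first order | order of the smallest detectable effect |
|---|---|---|
| $M^3\le T^2\log M$ | $\sqrt{2\log M}$ | $\sqrt{\log M}$ |
| $M^3\ge T^2\log M$ and $\limsup M/T<1$ | $\sqrt2\,M^{3/4}(\log M)^{1/4}/\sqrt T$ | $\sqrt{\log M}$ |
| $\liminf M/T>1$ | $\sqrt{M-T}$ | $M^{1/2}T^{-1/4}$ |

## 4 THE SEARCHERS AND THE CORRECTION

### 4.1 One tilted candidate

The searcher for Theorem 1(a) has parameters $K<M$ and $r\in(0,1)$. It draws $J$ uniformly from $\{K+1,\dots,M\}$ and proposes

$$f_j=e_j\quad(j\ne J),\qquad f_J=rw+\sqrt{1-r^2}\,e_J,\qquad w=g_{\le K}/\|g_{\le K}\|. \tag{4}$$

The tilt adds about $r\sqrt K$ to one score. A correction knows neither $w$ nor $J$, and cannot see the tilt until $nr^2$ reaches $2\sqrt{K\log M}$. This gives $\beta$.

### 4.2 A hidden plane

The searchers for Theorems 1(b) and 2 share one construction. Let $T+4\le K<M$ and $\gamma\in(0,1)$. Draw a Haar orthogonal $K\times K$ matrix $O$, and put

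$$u_j=\sum_{k\le K-2}O_{jk}e_k+\gamma\,(O_{j,K-1}e_{K-1}+O_{jK}e_K),\qquad j\le K. \tag{5}$$

Their scores reveal $g_1,\dots,g_K$. The searcher thus knows the projection of $g$ on the plane $\mathcal P_K=\mathrm{span}(e_{K-1},e_K)$. For small $\gamma$, this plane is almost orthogonal to everything reported so far.

At step $j>K$, the searcher picks an orthonormal basis $y_j,y_j'$ of $\mathcal P_{j-1}$ and a number $\rho_j\in[0,1)$, as functions of $g_{K-1},\dots,g_{j-1}$. It sets

$$v_j=\rho_jy_j+\sqrt{1-\rho_j^2}\,e_j,\qquad u_j=\sqrt{1-\gamma^2}\,v_j,\qquad \mathcal P_j=\mathrm{span}\Big(y_j',\ \sqrt{1-\rho_j^2}\,y_j-\rho_je_j\Big). \tag{6}$$

The score of $u_j$ reveals $g_j$. We have the orthogonal decompositions $\mathcal P_j\oplus\mathbb Rv_j=\mathcal P_{j-1}\oplus\mathbb Re_j$. Hence the $v_j$ are exactly orthonormal, and the length $R_j$ of the projection of $g$ on $\mathcal P_j$ satisfies

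$$R_j^2=R_{j-1}^2+g_j^2-S(v_j)^2. \tag{7}$$

By rotating its basis, the searcher can give $S(y_j)$ any value in $[-R_{j-1},R_{j-1}]$. Choosing $S(y_j)=0$ and $\rho_j$ near one adds about one to $R^2$ per step, on average. The accumulated length can later be released as a single large score, while the $v_j$ remain uncorrelated.

### 4.3 Checking the covariance first

The corrections in Theorem 3 run a list of checks on $\hat\Sigma$, which the named design passes whp. If all checks pass, the correction returns the stated threshold. Otherwise it returns $(\chi^2_{M,1-\alpha/2})^{1/2}$. The analysis rests on the fact that $\Sigma^{-1}S$, computed on successive initial segments of the search, has martingale increments for every searcher.

## 5 DISCUSSION

Theorem 2 gives a quantitative reason to rerun the search, as Anonymous (2026) recommend. When the searcher simply proposes independent candidates, calibrating on reruns detects $(1+\epsilon)\sqrt{2\log M}$. If $\liminf M/T>1$, every valid test confined to the output needs an effect of order $M^{1/2}T^{-1/4}$.

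The results are asymptotic and worst-case, and we report no experiments. They assume Gaussian data, scores that are not studentised, and access to every linear combination. The hidden plane also needs exact feedback, and we do not claim that a language model would find it. The searcher (4) is less delicate: it can run on the signs of the scores, with $\beta$ replaced by $\sqrt{2/\pi}\,\beta$ (Appendix B).

Two cases remain open. For $M\ge T$ with $M/T\to1$, we do not determine the order of the price. For a general design, (2) gives the leading term only when $W(\Sigma_0)$ has order $\sqrt M$.

## A PRELIMINARIES

Inequalities in the asymptotic arguments are asserted for large $M$. We use three published facts.

- Each of the events $\chi^2_p>p+2\sqrt{px}+2x$ and $\chi^2_p<p-2\sqrt{px}$ has probability at most $e^{-x}$ (Laurent & Massart, 2000, Lemma 1).
- An $n\times K$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt K+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
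- Let $A$ be $p\times p$ Wishart with $k\ge p$ degrees of freedom and nonsingular scale $\Sigma$. Then $(\Sigma^{-1})_{jj}/(A^{-1})_{jj}\sim\chi^2_{k-p+1}$. For $\Sigma=I$, the density of $A$ is proportional to $(\det A)^{(k-p-1)/2}e^{-\mathrm{tr}A/2}$, and $\det A$ is distributed as a product of independent $\chi^2_\nu$ with $k-p<\nu\le k$ (Muirhead, 1982, Section 3.2).

**Lemma 1 (Innovations).** *For any searcher, even without a norm bound, there are orthonormal $q_1,\dots,q_M$ and a lower triangular $L$ with $L_{ii}\ge0$ and $f_i=\sum_{j\le i}L_{ij}q_j$, having the following properties. Let $\xi_i=\langle q_i,g\rangle$, and let $\mathcal G_i$ be generated by $\xi_{\le i}$ and the private randomness. Then $q_i$ and row $i$ of $L$ are $\mathcal G_{i-1}$-measurable, and $\xi_i\sim N(0,1)$ given $\mathcal G_{i-1}$. In particular $\xi\sim N(0,I_M)$, $S=L\xi$ and $\Sigma=LL^\top$.*

*Proof.* Apply Gram–Schmidt. If $f_i\in\mathrm{span}(q_{<i})$, use instead the first standard basis vector outside that span. Suppose that, given $\mathcal G_{i-1}$, the component of $g$ orthogonal to $q_{<i}$ is standard Gaussian on that subspace. Earlier scores are $\mathcal G_{i-1}$-measurable, hence so are $f_i$ and $q_i$. The coordinate $\xi_i$ is then conditionally standard normal and independent of the remaining component. This continues the induction. ∎

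**Lemma 2 (The sets $B_m$).** *(i) If $\sum_{j\le k}x_j^2\le(k-m)_++\Delta$ for all $k$, then $x$ is within distance $\sqrt\Delta$ of $B_m$. (ii) The two expressions for $\psi$ in (2) agree. If $\sum_{j>p}\phi_j^2\le\sum_{j>p}a_j^2$ for all $p\ge n$, then $\psi(\phi)\le\psi(a)$.*

*Proof.* (i) Put $E_k=\sum_{j\le k}x_j^2$. Let $x_j'$ have the sign of $x_j$ and square $(E_j-\Delta)_+-(E_{j-1}-\Delta)_+$. Then $x'\in B_m$ and $|x_j'|\le|x_j|$. Hence $\|x-x'\|^2\le\|x\|^2-\|x'\|^2\le\Delta$.

(ii) The case $M\le n$ is trivial. Otherwise the indices $j>n$ split into maximal blocks on which $s_j$ is constant. The average of $a_j^2$ equals that constant over a block, and is at most that constant over each initial segment of the block. Put $x_j=a_j/\sqrt{s_j}$ where $j>n$ and $s_j>0$, and $x_j=0$ elsewhere. Then $x\in B_n$ and $\langle a,x\rangle=\sum\sqrt{s_j}$.

Conversely, take any $x\in B_n$, so that $x_j=0$ for $j\le n$. On a final block with $s_j=0$, both $a$ and $\phi$ vanish. Summing over the other $j>n$,

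$$2\langle\phi,x\rangle\le\sum\sqrt{s_j}\,x_j^2+\sum\frac{\phi_j^2}{\sqrt{s_j}}\le\sum\sqrt{s_j}+\sum\frac{a_j^2}{\sqrt{s_j}}=2\sum\sqrt{s_j}.$$

The second inequality is summation by parts, using that $s_j$ is nonincreasing. The choice $\phi=a$ completes the formula. ∎

## B PROOF OF THEOREM 1(a)

If $\beta\le\sqrt{2\log M}$, use the fixed candidates $e_1,\dots,e_M$. Their maximum score exceeds $(1-\epsilon)\tau$ whp. Otherwise use (4) with

$$\delta=\epsilon/2,\qquad K=\lceil(1-\delta)M\rceil,\qquad r^2=2(1-\delta)\sqrt{K\log M}/n .$$

Since $M\le n$, we have $r\to0$ and $nr^4\le4\log M$. Also $r\sqrt K\ge(1-\delta)^{5/4}\beta\ge(1-5\epsilon/8)\beta$. Thus $S_J=r\|g_{\le K}\|+O_P(1)>(1-\epsilon)\tau$ whp. It remains to show that the law of $X$ is within $o(1)$ of the standard Gaussian law $P_0$ in total variation.

**Reduction to one column.** Let $Y=X_{\le K}$. Let $P_w$ be the law of $(Y,x)$ when $x$ is the column tilted towards $w$, and let $\Lambda_w(Y,x)$ be its likelihood ratio against $P_0$. The direction $w$ is uniform on the sphere and independent of $(J,Z)$. So the likelihood ratio of $X$ is the average $\bar\Lambda$ of $\Lambda_i=\mathbb E_w\Lambda_w(Y,X_i)$ over $K<i\le M$. Under $P_0$ and given $Y$, these terms are i.i.d. with mean one.

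For an event $A$ of $(Y,x)$, put $\tilde\Lambda_i=\Lambda_i1_A(Y,X_i)$. Compare $\bar\Lambda$ with the average of the $\tilde\Lambda_i$, and that average with its mean given $Y$, which is at most one. This gives

$$\mathbb E_0|\bar\Lambda-1|\le2\,\mathbb E_wP_w(A^c)+\big(\mathbb E_0\tilde\Lambda_M^2/(M-K)\big)^{1/2}. \tag{8}$$

**Truncation.** Put $m=r\|x\|$ and $b=Y^\top x/\|x\|$. Under $P_w$, the column $x$ is standard Gaussian. Given $x$, rotate the rows of $Y$ so that the first is $b^\top$. Then $b\sim N(mw,I-r^2ww^\top)$, the other $n-1$ rows are $N(0,I-r^2ww^\top)$, and all are independent. Under $P_0$ they are all standard. Let

$$A=\{m^2\le(1+\delta)nr^2,\ \|b\|^2\le q\},\qquad q=K+m^2+\sqrt K(\log M)^{1/4}.$$

The first condition holds whp and implies $m^4/(4K)\le(1-\delta^2)^2\log M$. Given $x$, the variable $\|b\|^2$ has mean at most $K+m^2$ and variance at most $2K+4m^2$. Hence $P_w(A)\to1$ uniformly in $w$.

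**Second moment.** Fix $x$ satisfying the first condition. Let $w'$ be an independent copy of $w$ and put $s=\langle w,w'\rangle$. Comparing even moments with those of $N(0,1/K)$ gives

$$\mathbb Ee^{ts}\le e^{t^2/(2K)}\qquad(t\in\mathbb R). \tag{9}$$

By a Gaussian integral, the $n-1$ centred rows contribute to $\mathbb E_0[\Lambda_w\Lambda_{w'}1_A\mid x]$ the factor $(1-r^4s^2)^{-(n-1)/2}\le M^{4s^2}$. The likelihood ratio of $b$ is

$$\frac1{\sqrt{1-r^2}}\exp\Big\{\frac{\langle b,w\rangle^2}2-\frac{(\langle b,w\rangle-m)^2}{2(1-r^2)}\Big\}\le\frac{e^{m\langle b,w\rangle-m^2/2}}{\sqrt{1-r^2}} .$$

Use $1_A\le e^{\lambda(q-\|b\|^2)/2}$ with $\lambda=m^2/K$, and integrate over $b$:

$$\mathbb E_0[\Lambda_w\Lambda_{w'}1_A\mid x]\le\frac{M^{4s^2}}{1-r^2}\exp\Big\{\frac{\lambda q}2-\frac K2\log(1+\lambda)+\frac{m^2(1+s)}{1+\lambda}-m^2\Big\}.$$

Since $\log(1+\lambda)\ge\lambda-\lambda^2/2$, the exponent is at most $-m^4/(4K)+ts+o(\log M)$, where $t=m^2/(1+\lambda)$. Write $M^{4s^2}=\mathbb E_\zeta e^{\sqrt{8\log M}\,\zeta s}$ with $\zeta\sim N(0,1)$. Then (9) gives

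$$\mathbb E[M^{4s^2}e^{ts}]\le\Big(1-\frac{8\log M}K\Big)^{-1/2}\exp\Big\{\frac{t^2}{2(K-8\log M)}\Big\}\le e^{m^4/(2K)+o(1)} .$$

Therefore $\mathbb E_0\tilde\Lambda_M^2\le M^{(1-\delta^2)^2+o(1)}=o(M-K)$, and (8) tends to zero. ∎

The comparison with $P_0$ used the law of the unit vector $w$ only through (9). That bound also holds for $w=\mathrm{sign}(g_{\le K})/\sqrt K$, whose score is $(1+o_P(1))\sqrt{2K/\pi}$. This proves the claim about signs in Section 5.

## C PROOFS USING THE HIDDEN PLANE

Fix the rule for choosing $(y_j,y_j',\rho_j)$ in (6). Let $Q$ be the law of the panel of $v_{K+1},\dots,v_M$. These vectors are orthonormal and depend only on $g$. So under $Q$ the last $n$ rows are standard Gaussian and independent of the scores. Let $\Gamma$ be the standard Gaussian law on $T\times K$ matrices $P$, and put $\Lambda=\det(PP^\top)^{-1}/\mathbb E_\Gamma\det(PP^\top)^{-1}$.

**Lemma 3.** *The vectors (5)–(6) satisfy $\|\sum a_ju_j\|\le\|a\|$ for all $a$. For fixed $M,T,K$, the law of their panel converges in total variation to $(\Lambda\Gamma)\otimes Q$ as $\gamma\to0$. Moreover*

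$$\mathbb E_\Gamma\Lambda^2=\frac{(K-2)(K-3)}{(K-T-2)(K-T-3)}. \tag{10}$$

*Proof.* Put $b=O^\top a_{\le K}$, $b'=b_{K-1}e_{K-1}+b_Ke_K$ and $v=\sum_{j>K}a_jv_j$. By Cauchy–Schwarz,

$$\Big\|\sum a_ju_j\Big\|^2=\|b_{\le K-2}\|^2+\|\gamma b'+\sqrt{1-\gamma^2}\,v\|^2\le\|b\|^2+\|v\|^2=\|a\|^2 .$$

Let $G_1$ be the first $K-2$ columns of $G$ and $G_2$ the next two. Condition on all columns outside $G_1$. This fixes the panel of the $v_j$. The panel $P$ of $u_1,\dots,u_K$ then has a law invariant under right multiplication by orthogonal matrices, and

$$PP^\top=G_1G_1^\top+\gamma^2G_2G_2^\top .$$

Every such invariant law, including $\Gamma$, arises from the law of $PP^\top$ through the same kernel: multiply $(PP^\top)^{1/2}$ by a uniform matrix with orthonormal rows. The matrix $G_1G_1^\top$ has a Wishart density, and translation is continuous in $L^1$. So the conditional law of $P$ converges in total variation to the invariant law with $K-2$ degrees of freedom. By the Wishart density formula, that law is $\Lambda\Gamma$. Bounded convergence removes the conditioning.

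Since every $\rho_j<1$, the law $Q$ has a density. The dilation by $\sqrt{1-\gamma^2}$ in (6) therefore has a vanishing effect in total variation. Finally, the product formula for the determinant gives $\mathbb E_\Gamma\Lambda^2=\prod_{\nu=K-T+1}^K\frac{\nu-2}{\nu-4}$, which telescopes to (10). ∎

From now on choose $\gamma\le1/M$ so small that the distance in Lemma 3 is at most $1/M$.

### C.1 Proof of Theorem 1(b)

Write $W=W(\Sigma_0)$. If $W<\epsilon\sqrt M$, the threshold is negative and the fixed design itself serves as the searcher. Otherwise $M-n\ge\epsilon^2M$ by (3). Put $\delta=\epsilon^2/4$ and $K=T+\lceil\delta M\rceil<M$. Let $a$ be a row of $L_0$ attaining $W$. By Lemma 2(i), there is $x\in B_{K+\delta M}$ with

$$\langle a,x\rangle\ge W-\sqrt{2\delta M+2}\ge W-0.8\,\epsilon\sqrt M .$$

In (6), take $1-\rho_j^2=M^{-6}$. Choose $S(y_j)=x_j$ if $|x_j|\le R_{j-1}$, and $S(y_j)=0$ otherwise. The searcher proposes $f_i=\sum_{j\le i}(L_0)_{ij}u_j$. These vectors have norm at most one by Lemma 3. Their scores reveal those of the $u_j$ in order, because $L_0$ is invertible and triangular.

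**The scores.** By Kolmogorov's inequality, whp $\sum_{K<k\le j}g_k^2\ge j-K-\delta M/2$ for all $K\le j\le M$. Also $\max_{j\le M}|g_j|\le M$ whp. On these events we claim that $S(y_j)=x_j$ at every step.

Suppose this holds before step $j$. Then $|S(v_k)-x_k|\le2M^{-2}$ for $K<k<j$, so $\sum_{K<k<j}S(v_k)^2\le\sum_{k<j}x_k^2+1$. If $x_j=0$ there is nothing to prove. Otherwise $j>K+\delta M$, and (7) gives

$$R_{j-1}^2-x_j^2\ge(j-1-K-\delta M/2)-(j-K-\delta M)-1=\delta M/2-2>0 .$$

This proves the claim. Given $O$, the sum $\sum_{j\le K}a_jS(u_j)$ is centred normal with variance at most one. So the candidate with row $a$ has score $\langle a,x\rangle+O_P(1)$, which exceeds $W-\epsilon\sqrt M$ whp.

**The demeaned series.** The matrix $X$ is the demeaned panel of the $u_j$ multiplied by $L_0^\top$. Under $\Gamma\otimes Q$, this product has exactly the law of $X$ under $\Pr_{\Sigma_0}$. By Lemma 3 and Cauchy–Schwarz, for every correction and every $t$,

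$$\Pr(c>t)\le\frac1M+\big(\mathbb E_\Gamma\Lambda^2\cdot{\Pr}_{\Sigma_0}(c>t)\big)^{1/2}.$$

The moment (10) is bounded, because $K-T\ge\delta K$. Taking $t=W-\epsilon\sqrt M$ proves the theorem. ∎

### C.2 Proof of Corollary 1

For $M<T$, use Theorem 1(a) and the identity $\beta^4/(2\log M)^2=M^3/(n^2\log M)$. For $T\le M\le2T$, run the searcher of Appendix B with budget $n$, then propose $e_{n+1},\dots,e_M$. The matrix $X$ is still within $o(1)$ of standard Gaussian, and the top score exceeds $n^{1/4}$ whp. For $M>2T$, use Theorem 1(b). ∎

### C.3 Proof of Theorem 2

Take $K=\lceil(M+T)/2\rceil$, so that $K-T$ and $M-K$ both have order $M$. Since $\mu^2=o(M/\sqrt n)$, we can let $r\to0$ so slowly that, with $\delta=r/\sqrt n$,

$$\mu^2/r^2\le\delta(M-K)/2 .$$

**Producing the effect.** For $K<j<M$, take $\rho_j=\sqrt\delta$ and $S(y_j)=0$. Then $S(v_j)=\sqrt{1-\delta}\,g_j$, and (7) gives $R_{M-1}^2\ge\delta\sum_{K<j<M}g_j^2\ge\mu^2/r^2$ whp. Take $\rho_M=r$, with $S(y_M)=\mu/r$ when possible and $0$ otherwise. Whp $S(v_M)=\mu+\sqrt{1-r^2}\,g_M$.

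Hence $Q$ is within $o(1)$ of a law $Q'$ with independent columns. Under $Q'$, the columns $K<j<M$ are $N(0,D)$ with $D=\mathrm{diag}(1-\delta,I_n)$, and the last is $N((\mu,0,\dots,0),I_T)$.

**Restoring the variance of the scores.** Let $h=\sum_{k\le K}S_ku_k/\|S_{\le K}\|^2$, where $S_k=S(u_k)$, so that $S(h)=1$. Draw private independent standard normals $\omega_j$, and put $\kappa=(\log M)^2/(M\sqrt n)$. The searcher proposes

$$f_j=\sqrt{1-\kappa}\,u_j+\sqrt\delta\,\omega_jh\quad(K<j<M),\qquad f_j=u_j\quad\text{otherwise}.$$

It can recover $S(u_j)$ from $S(f_j)$. By Lemma 3, $\|f_j\|^2\le1-\kappa+\delta\omega_j^2/\|S_{\le K}\|^2$ for $K<j<M$. Whp $\|S_{\le K}\|^2\ge M/4$ and $\max_j\omega_j^2\le4\log M$, so all these bounds are at most one. If one is not, the searcher omits the terms in $h$. This changes the law by $o(1)$.

**Comparison with the alternative.** The panel of the $f_j$ is obtained from that of the $u_j$ by a randomised map that fixes the first $K$ columns. Let $\tilde P$ be the image of $\Gamma\otimes Q'$ under this map. By Lemma 3, the actual law is within $o(1)$ of $\Lambda\tilde P$.

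Under $\tilde P$, the first $K$ columns and the last column have the same joint law as under $\mathrm{Alt}_M(\mu)$. Given them, the other columns are independent $N(0,C)$, where

$$C-I=-\kappa D+\delta\begin{pmatrix}0&\zeta^\top\\ \zeta&\zeta\zeta^\top\end{pmatrix},\qquad \zeta=\frac{X_{\le K}S_{\le K}}{\|S_{\le K}\|^2}.$$

Here $\|\zeta\|^2$ is distributed as $\chi^2_n/\chi^2_K$, which is $O_P(n/M)$. Therefore

$$M\|C-I\|_F^2\le2M\kappa^2T+2M\delta^2(2\|\zeta\|^2+\|\zeta\|^4)=o(1)+O_P(r^2).$$

When $\|C-I\|\le1/2$, the Kullback–Leibler divergence of $N(0,C)$ from $N(0,I)$ is at most $\|C-I\|_F^2$. Pinsker's inequality and bounded convergence show that $\tilde P$ is within $o(1)$ of $\mathrm{Alt}_M(\mu)$.

A test that detects $\mu$ thus accepts with probability $o(1)$ under $\tilde P$. Since (10) is bounded, Cauchy–Schwarz gives the same under $\Lambda\tilde P$, and hence under the searcher. If $M/T\to\infty$, then (10) tends to one, so $\mathbb E_\Gamma|\Lambda-1|\to0$. ∎

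## D PROOF OF THEOREM 3(a) AND (b)

Fix $\theta\in(0,1/10]$ with $6\theta\le\epsilon$ and $2\theta^2\le\alpha/4$. Put $\eta=\theta^4$ and $K=\min\{M,n-\lceil\log n\rceil\}$. Write $\Sigma_p$ for the leading $p\times p$ block of $\Sigma$, and $\Pi_p$ for the projection on the first $p$ coordinates.

### D.1 What the estimated covariance can certify

Consider the following conditions on a positive semidefinite $\Sigma$. All lists in them are deterministic.

- **(C1)** $\Sigma_K$ is invertible, $\|\Sigma_K\|\le10$, and both $\mathrm{tr}\,\Sigma_K$ and $\mathrm{tr}\,\Sigma_K^{-1}$ are at most $(1+\eta)K$.
- **(C2)** $a^\top\Sigma a\le(1+\eta)\|a\|^2$ for each $a$ in a list of at most $M^2$ vectors.
- **(C3)** $n\|\Pi\Sigma a\|^2\le(1+\eta)\,\ell\,a^\top\Sigma a$ for each pair $(a,\Pi)$ in a list of at most $N$ pairs. Here $N\to\infty$, $\ell=2\sqrt{K\log N}+2\log N$, $a$ is a unit vector, and $\Pi$ is an orthogonal projection with range in the first $K$ coordinates and $\Pi a=0$.

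We allow two lists of type (C3), each with its own $N$.

**Lemma 4.** *Let the rows of $X$ be independent $N(0,\Sigma)$. There is a check on $\hat\Sigma$ that passes whp if $\Sigma=I$, and passes with probability $o(1)$ uniformly over all $\Sigma$ that violate one of these conditions.*

*Proof.* For (C1), first require that $\hat\Sigma_K$ be invertible with norm at most $5$. This holds whp under $I$. It fails surely if $\Sigma_K$ is singular. It fails whp if $\|\Sigma_K\|>10$, as one sees along a top eigenvector.

Next require that $\mathrm{tr}\,\hat\Sigma_K$ and $\frac{n-K-1}n\mathrm{tr}\,\hat\Sigma_K^{-1}$ be at most $(1+\eta/2)K$. These are unbiased for the two traces. By Minkowski's inequality over the diagonal entries, their relative standard deviations are at most $\sqrt{2/n}$ and $\sqrt{2/(n-K-3)}$. Both tend to zero, so Chebyshev's inequality gives both claims.

For (C2), require $a^\top\hat\Sigma a\le(1+\eta/2)\|a\|^2$. The left side is distributed as $a^\top\Sigma a\,\chi^2_n/n$, so a violation is found whp. A union bound applies under $I$ because $\log M=o(n)$.

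For (C3), require for each pair that $a^\top\hat\Sigma a>0$ and

$$U:=\frac{n\|\Pi\hat\Sigma a\|^2}{a^\top\hat\Sigma a}-\mathrm{tr}(\Pi\hat\Sigma)\le(1+\eta/2)\,\ell .$$

With $y=Xa$, the first term is $\|\Pi X^\top y\|^2/\|y\|^2$. Under $I$ the two terms are $\chi^2_p$ and $\chi^2_{np}/n$, where $p=\mathrm{rank}\,\Pi\le K$. The chi-square bounds with $x=(1+\eta/4)\log N$ give $U\le(1+\eta/4+o(1))\ell$ for all pairs, except with probability $2N^{-\eta/4}$.

Now suppose that $\|\Sigma_K\|\le10$ and some pair violates (C3). Put $v=a^\top\Sigma a$, which is then positive, and $\kappa=\|\Pi\Sigma a\|^2/v$, so that $n\kappa>(1+\eta)\ell$. Given $y$,

$$\Pi X^\top y/\|y\|\sim N\big(\|y\|\,\Pi\Sigma a/v,\ \ \Pi\Sigma\Pi-\Pi\Sigma aa^\top\Sigma\Pi/v\big).$$

The squared norm of the mean is $\kappa\chi^2_n$. The covariance has norm at most $10$ and trace $\mathrm{tr}(\Pi\Sigma)-\kappa$. Thus $\mathbb EU=(n-1)\kappa$. The two terms of $U$ have variances at most $200K+40n\kappa+2n\kappa^2$ and $200K/n$. Both are $o((n\kappa)^2)$ uniformly, since $n\kappa\ge2\sqrt{K\log N}$. So this pair fails the check whp. ∎

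Use the notation of Lemma 1. When $\Sigma_p$ is invertible, put $V_p=\Sigma_p^{-1}S_{\le p}$, padded with zeros. The projection of $g$ on $\mathrm{span}(f_{\le p})$ is $\sum_j(V_p)_jf_j$. Hence, for $f=\sum a_jf_j$,

$$\sum_{j\le p}\langle f,q_j\rangle\xi_j=\langle\Pi_p\Sigma a,V_p\rangle. \tag{11}$$

**Lemma 5.** *For any searcher, even without a norm bound, the probability that (C1) holds and $\max_{p\le K}\|V_p-\Pi_p\xi\|>\theta\sqrt M$ is at most $2\theta^2$.*

*Proof.* Let $b_j$ be the last row of the inverse of the leading $j\times j$ block of $L$, padded with zeros. It is $\mathcal G_{j-1}$-measurable, and $V_p-\Pi_p\xi=\sum_{j\le p}\xi_j(b_j-e_j)$. We have $\langle b_j,e_j\rangle=1/L_{jj}\ge\Sigma_{jj}^{-1/2}\ge(3-\Sigma_{jj})/2$. So under (C1),

$$\sum_{j\le K}\|b_j-e_j\|^2\le\mathrm{tr}\,\Sigma_K^{-1}+\mathrm{tr}\,\Sigma_K-2K\le2\eta K .$$

Stop just before the first $j$ at which $L_{jj}=0$ or this running sum exceeds $2\eta K$. That decision is $\mathcal G_{j-1}$-measurable. The stopped process is a martingale with second moment at most $2\eta K$, and it agrees with the original process under (C1). Doob's inequality gives the bound $2\eta/\theta^2=2\theta^2$. ∎

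Use the check of Lemma 4 in the correction of Section 4.3. We apply that lemma conditionally on the search, so the check passes with a violated condition only with probability $o(1)$. The fallback threshold is exceeded with probability at most $\alpha/2$. The event of Lemma 5 has probability at most $\alpha/4$.

It therefore suffices to bound the scores when the conditions hold and $\max_p\|V_p-\Pi_p\xi\|\le\theta\sqrt M$, outside further events whose probability is $o(1)$ uniformly over searchers. The size is then at most $\alpha$ for large $M$. For the remaining $M$, use the fallback threshold alone.

### D.2 Part (a)

Split $\{1,\dots,K\}$ into at most $\lceil\theta^{-2}\rceil$ intervals of length at most $\lceil\theta^2M\rceil$. Put $k=\lceil(4/\theta)^4\rceil$. We use (C1) and two lists of type (C3).

- The first list has $N=M$ and contains $(e_i,\Pi_{p(i)})$ for each $i$, where $p(i)=\min(i-1,K)$.
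- The second has $N=(2M)^k$. For each interval, starting at $p+1$ say, it contains $(a,\Pi_p)$ for every $a$ with $k$ entries $\pm k^{-1/2}$ in that interval and zeros elsewhere.

Whp $\|\xi\|\le(1+\eta)\sqrt M$, $\max_i|\xi_i|\le\sqrt{2\log M}$, and $\xi$ has norm at most $2\theta\sqrt M$ on each interval.

Let $m_i=\sum_{j\le p(i)}L_{ij}\xi_j$. We have $\Sigma_{ii}\le1$ and $2\sqrt{M\log M}/n=\beta^2/M$. So the first list and (11) give

$$\|\Pi_{p(i)}\Sigma e_i\|\le(1+\eta)\beta/\sqrt M,\qquad |m_i|\le(1+2\theta)\beta .$$

If $i$ lies in the interval starting at $p+1$, then also

$$|m_i-\langle\Pi_p\Sigma e_i,\xi\rangle|\le\|\Pi_{i-1}\Sigma e_i\|\,\|V_{i-1}-\Pi_p\xi\|\le4\theta\beta .$$

Call $i\le K$ *large* if $|m_i|>5\theta\beta$. Suppose an interval contained $k$ large indices. With the appropriate signs, a pair in the second list would satisfy

$$\sqrt k\,\theta\beta<\langle\Pi_p\Sigma a,\xi\rangle\le\big(11\sqrt k\,\beta^2/M\big)^{1/2}\|\xi\|\le4k^{1/4}\beta,$$

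where we used $a^\top\Sigma a\le10$. This contradicts the choice of $k$. So there are at most $k'=k\lceil\theta^{-2}\rceil$ large indices.

Whether $i$ is large is determined by $\mathcal G_{i-1}$. The sum of $\xi_i^2$ over the first $k'$ large indices therefore has mean at most $k'$. There are three cases.

- For large $i$, $|S_i|\le(1+2\theta)\beta+O_P(1)$.
- For the other $i\le K$, $|S_i|\le5\theta\beta+\sqrt{2\log M}$.
- For $i>K$, $|S_i|\le(1+2\theta)\beta+\|\xi_{>K}\|$. Such indices exist only if $n-\lceil\log n\rceil<M\le n$. Then $\|\xi_{>K}\|=O_P(\sqrt{\log n})=o_P(\beta)$.

Hence $\max_i|S_i|\le(1+6\theta)\tau\le(1+\epsilon)\tau$, outside an event of probability $o(1)$. ∎

### D.3 Part (b)

Given a searcher, put $u_i=\sum_{j\le i}(L_0^{-1})_{ij}f_j$. This is again an adaptive sequence, possibly without a norm bound. In this subsection $\Sigma,q_j,\xi$ and $V_p$ refer to the $u_j$. Their estimated covariance is $L_0^{-1}\hat\Sigma L_0^{-\top}$, and under the named design they are orthonormal.

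Besides (C1), we use the following lists, over all rows $a$ of $L_0$. For (C2), take all the tails $a-\Pi_pa$. For (C3), take $N=M$ and the pairs $(a,\Pi)$, where $\Pi$ projects on the vectors in the first $K$ coordinates that are orthogonal to $a$. Note that $\ell/n\to0$.

Fix a row $a$. Its candidate $f=\sum a_ju_j$ has $a^\top\Sigma a=\|f\|^2\le1$. Write $S(f)=\sum_j\phi_j\xi_j$, where $\phi_j=\langle f,q_j\rangle$ and $\|\phi\|\le1$.

**The first $K$ terms.** Let $\hat a$ be the unit vector along $\Pi_Ka$, or zero if $\Pi_Ka=0$. By (C3), $\Pi_K\Sigma a$ is within distance $o(1)$ of $\lambda\hat a$, where $\lambda=\hat a^\top\Sigma a$. By (C1) and Cauchy–Schwarz, $|\lambda|\le\sqrt{10}$. The $M$ vectors $\hat a$ are deterministic, so whp all of them satisfy $|\langle\hat a,\xi\rangle|\le2\sqrt{\log M}$. Also $\|\xi\|\le2\sqrt M$ whp. By (11),

$$\Big|\sum_{j\le K}\phi_j\xi_j\Big|\le\sqrt{10}\,\big(2\sqrt{\log M}+\theta\sqrt M\big)+o(\sqrt M)\le4\theta\sqrt M .$$

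**The remaining terms.** The sum $\sum_{j>p}\phi_j^2$ is the squared distance from $f$ to $\mathrm{span}(q_{\le p})$. By (C2),

$$\sum_{j>p}\phi_j^2\le\Big\|\sum_{j>p}a_ju_j\Big\|^2\le(1+\eta)\sum_{j>p}a_j^2 .$$

Lemma 2(ii) gives $\psi(\phi)\le(1+\eta)W(\Sigma_0)$. If $K<M$, then $n-K=o(M)$. So by Kolmogorov's inequality, whp $\sum_{K<j\le k}\xi_j^2\le(k-n)_++\eta M$ for all $k$. By Lemma 2(i) and (3),

$$\Big|\sum_{j>K}\phi_j\xi_j\Big|\le\psi(\phi)+\sqrt{\eta M}\le W(\Sigma_0)+\theta\sqrt M .$$

Thus every score is at most $W(\Sigma_0)+5\theta\sqrt M$ in absolute value. ∎

## E PROOF OF THEOREM 3(c) AND (d)

**Part (c).** By Lemma 1 and Cauchy–Schwarz,

$$\|S\|^4=\langle L^\top S,\xi\rangle^2\le(S^\top\Sigma S)\,\|\xi\|^2 .$$

The test does not reject when $S=0$. Otherwise, given $\mathcal G_M$, the variable $S^\top\hat\Sigma S$ is distributed as $(S^\top\Sigma S)\chi^2_n/n$. So $\|S\|^4/(M\,S^\top\hat\Sigma S)$ is stochastically at most $F_{M,n}$, and the test is valid.

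Under $\mathrm{Alt}_i(\mu)$, the statistic is $(\|S\|^2/M)/(\chi^2_n/n)$. For $M\ge T$, this is $(1+\mu^2/M)(1+O_P(n^{-1/2}))$, while the critical value is $1+O(n^{-1/2})$. The power tends to one if $\mu^2\sqrt n/M\to\infty$. ∎

**Part (d).** Regress the original data series of candidate $i$ on a constant and the series of the earlier candidates. Let $t_i$ be the $t$-statistic of the constant. Reject if the panel has full column rank and some $|t_i|$ exceeds the $1-\alpha/(2M)$ quantile of Student's law with $T-i$ degrees of freedom.

Under $H_0$, condition on $\mathcal G_{i-1}$ and on $Zq_1,\dots,Zq_{i-1}$. If $L_{jj}=0$ for some $j\le i$, the test does not reject. Otherwise series $i$ is a fixed combination of the earlier series, plus $L_{ii}$ times a standard Gaussian vector. So $t_i$ has exactly Student's law, and a union bound gives validity.

Under $\mathrm{Alt}_i(\mu)$ and given the earlier series, $t_i$ is noncentral with parameter $\mu\sqrt H$. Here $H$ is the squared length of the projection of a fixed unit vector on a uniformly random subspace of dimension $T-i+1$. Thus $H\ge1-M/T-o_P(1)$, uniformly in $i$. Since $\log M=o(T-M)$, the critical value is $(1+o(1))\sqrt{2\log M}$. The stated $\mu$ is therefore detected. ∎
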